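# The Exact Cost of Replacing Attention in Sparse-Token Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

How much must be added to a linear classifier before it can match one softmax attention head? In the sparse-token model of Barnfield, Cui and Lu, attention detects a signal of strength $\sqrt{2\log L}$ hidden among $L$ tokens, while linear classifiers need $\sqrt L$. We prove matching lower and upper bounds for three families that lie between these extremes. For signs of arbitrary polynomials of degree $k$, we find the threshold for every $k$, with the exact constant when $k\to\infty$. It reaches the attention threshold precisely at $k=\frac12\log L$. When the number of informative tokens is a power of $L$, we obtain the whole detection boundary at degree $\kappa\log L$, which has three phases. Next, as the embedding dimension $d$ grows, the best rotation-equivariant map with $d^{k+1/2}$ features has exactly the optimal error of degree $k$. Such maps therefore need $d^{(1/2+o(1))\log L}$ features to match a head with $2d+1$ parameters. Finally, a network of any depth whose first layer is a linear map of width $m$ has threshold $\sqrt{2(L/m)\log m}$, and we compute its limiting error below that threshold. All bounds concern the misclassification probability and assume no margin or norm constraint.

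## Introduction

Barnfield, Cui and Lu [2] proposed a simple test of selective attention. A sequence consists of $L$ Gaussian tokens, and in positive samples a few of them, at random positions, are shifted by a vector of length $\theta$. They showed that a single attention head classifies perfectly once $\theta$ exceeds $\sqrt{2\log L}$ by a constant factor. Their pooled and vectorized linear classifiers fail unless $\theta$ is of order $\sqrt L$.

This separation is against weak competitors. A classifier without attention could use polynomial interactions, a rich fixed feature map, or a deep fully connected network. We ask how far the lower bound of [2] extends to these models, and at what size each of them catches up. Our **main contributions** are the following.

- We determine the signal strength needed by the sign of an arbitrary polynomial of degree $k$ (Theorem 1). Degree $\frac12\log L$ is necessary and sufficient to match attention.
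- For $L^\rho$ informative tokens, we compute the detection boundary at degree $\kappa\log L$ (Theorem 2). It equals the information-theoretic boundary exactly when $\kappa\ge\min(\frac12,1-2\rho)$.
- We show that for rotation-equivariant feature maps, polynomial or not, the number of features acts only through the degree it can pay for (Theorem 3). This gives the exact exponent of the number of features needed to replace attention.
- We compute the limiting error of all classifiers that begin with $m$ linear measurements, including the joint dependence on $m$ and on the degree of the readout (Theorem 4).

### Related works

**Sparse token tasks —** Attention has been separated from linear models in [2, 18, 22], from fully connected networks in [23, 24], and from linear attention in [6]. The worst-case bounds of [10, 20] treat attention with polynomial or rational readouts on other tasks. The information-theoretic boundary for our task is due to Ingster [13] and Donoho and Jin [5].

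**Polynomial threshold tests —** The low-degree method [16] bounds the norm of a projected likelihood ratio. That bound does not by itself exclude thresholding a polynomial, a gap stressed by Wein [25]. Diakonikolas, Kane, Liu and Pittas [4] proved the first lower bounds against such tests, for non-Gaussian component analysis, with polynomial losses in the parameters. We know of no earlier exact detection boundary at logarithmic degree. Our proof uses the asymptotic Gotsman–Linial conjecture [9], on which Kane [15] made major progress and which was proved in [21]. It also uses a classical inequality for weighted polynomials [19].

**Fixed features and linear sketches —** Ghorbani et al. [8] showed that, in squared loss, random features and rotation-invariant kernels of size between $d^k$ and $d^{k+1}$ behave like polynomials of degree $k$. Squared-loss bounds do not control the sign of the predictor, and lower bounds for classification error are harder to obtain [14]. For linear sketches, the closest result is that of Andoni et al. [1]. When $\theta$ is a power of $L$, they show that detecting one spike takes order $(L/\theta^2)\log L$ measurements. We use their split into heavy and light coordinates, and replace their $\chi^2$ estimate by the paving theorem of Marcus, Spielman and Srivastava [17]. This yields the constant, the limiting error and the dependence on the degree.

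## 1 Problem setup

### 1.1 Sparse token classification

We use the model of [2] with uniformly placed signals. The label $y\in\{\pm1\}$ equals $+1$ with fixed probability $\pi\in(0,1)$, and
$$X=Z+\mathbf 1_{\{y=1\}}\,\theta\,v\xi^\top\in\mathbb R^{L\times d}.$$
Here $Z$ has independent standard normal entries, $\xi$ is a unit vector, $\theta>0$, and $v$ is the indicator of a uniform $R$-subset of $[L]$. For a class $\mathsf C$ of classifiers, put
$$\mathcal E^*[\mathsf C]=\inf_{F\in\mathsf C}\mathbb P(F(X)\ne y),\qquad \mathcal E_0=\min(\pi,1-\pi).$$
The infimum may use $\xi$, so a lower bound on $\mathcal E^*$ applies to every training method and sample size. The value $\mathcal E_0$ is the error of the best constant classifier. We set $\operatorname{sign}0=-1$.

The attention head of [2] is $\operatorname{sign}(\langle w,X^\top\mathsf{softmax}(Xq)\rangle+b)$. For fixed $R$, its optimal error vanishes if $\liminf\theta/\sqrt{2\log L}>1$ [2, Proposition 3].

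### 1.2 Three families of baselines

**Polynomial classifiers —** The class $\mathsf P_k$ consists of the signs of polynomials of degree at most $k$ in the entries of $X$. We write $\mathsf P_\infty$ for all Borel classifiers.

**Equivariant feature maps —** The class $\mathsf F_D$ consists of the classifiers $\operatorname{sign}(\langle w,\Psi(X)\rangle+b)$, where $\Psi:\mathbb R^{L\times d}\to\mathbb R^D$ is Borel and
$$\Psi(XQ^\top)=\varrho(Q)\Psi(X)\qquad\text{for all }Q\in SO(d),$$
for some continuous representation $\varrho$. The condition says that the features favor no direction of the embedding space. It holds for both baselines of [2], for polynomial kernels, and for maps such as $\mathsf{softmax}(XX^\top)X$.

**Linear bottlenecks —** The class $\mathsf P_{m,k}$ consists of the classifiers $\operatorname{sign}p(A\operatorname{vec}X)$, with $A\in\mathbb R^{m\times Ld}$ and $\deg p\le k$. For $k=\infty$, $p$ is any Borel function. This includes every fully connected network with $m$ units in its first hidden layer.

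### 1.3 A threshold function

For real $k>0$, define
$$U_k(t)=\begin{cases}t^2/4,&|t|\le2\sqrt k,\\[2pt] k\log z+\frac k2(1+z^{-2}),&|t|=\sqrt k\,(z+z^{-1}),\ z\ge1,\end{cases}$$
and let $U_\infty(t)=t^2/4$. Let $\tau(N,k)>0$ be the solution of
$$U_k(\tau)=\tfrac12\log N.$$
Then $\tau(N,k)=\sqrt{2\log N}$ if $k\ge\frac12\log N$, and $\tau(N,k)$ is strictly larger otherwise. For $k=o(\log N)$, one has $\tau(N,k)\sim\sqrt{k/e}\;N^{1/(2k)}$.

**Assumption 1 (Degree regimes).** As $L\to\infty$, either $k\ge1$ is fixed, or $k\to\infty$ with the value $k=\infty$ allowed. We write $a\prec b$, or $b\succ a$, to mean $a/b\to0$ in the first regime and $\limsup a/b<1$ in the second.

## 2 Optimal test errors of polynomial classifiers

### 2.1 Finitely many informative tokens

**Theorem 1 (Threshold at every degree).** Fix $R$. Under Assumption 1, for any $d=d(L)$,
$$\lim_{L\to\infty}\mathcal E^*[\mathsf P_k]=\begin{cases}0&\text{if }\theta\succ\tau(L,k),\\ \mathcal E_0&\text{if }\theta\prec\tau(L,k).\end{cases}$$

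The proof is in Appendix C. The case $k=1$ is the $\sqrt L$ law of [2], and $k=\infty$ is the classical information-theoretic threshold. In between, a Hermite polynomial of degree $\lfloor\frac12\log L\rfloor$, summed over tokens, already matches attention. If $k\le\kappa\log L$ with $\kappa<\frac12$, there are signal strengths at which attention has vanishing error and every polynomial classifier of degree $k$ is asymptotically no better than a constant.

The theorem also bounds depth. A layer of unnormalized linear attention is a cubic map. At $\theta=O(\sqrt{\log L})$, a stack of such layers with a linear readout therefore needs depth $\log_3\log L-O(1)$, whatever its width.

This threshold differs from the low-degree prediction. For $R=1$, the squared norm of the degree-$k$ likelihood ratio is $1+L^{-1}\sum_{i=1}^k\theta^{2i}/i!$. At $k\sim\frac14\log L$, it diverges once $\theta^2/\log L$ exceeds $e^3/4\approx5.02$. Theorem 1 places the true threshold at about $5.28$, so a bound on that norm could not prove it.

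### 2.2 Polynomially many informative tokens

Let $x_\kappa>0$ solve $U_\kappa(x_\kappa)=\frac12$, and put $y_\kappa=U_\kappa'(x_\kappa)$.

**Theorem 2 (Detection boundary at logarithmic degree).** Suppose that $R=L^{\rho+o(1)}$ with $0\le\rho<\frac12$, that $k/\log L\to\kappa\in(0,\infty)$, and that $\theta/\sqrt{\log L}\to\vartheta\in(0,\infty)$. Define
$$\vartheta_\star=\begin{cases}x_\kappa-\sqrt{2\rho}&\text{if }2\rho\le y_\kappa^2,\\[2pt] \sqrt\kappa\,\exp\!\big(\frac{1-2\rho}{2\kappa}-\frac12\big)&\text{if }2\rho>y_\kappa^2\text{ and }\kappa<1-2\rho,\\[2pt] \sqrt{1-2\rho}&\text{if }2\rho>y_\kappa^2\text{ and }\kappa\ge1-2\rho.\end{cases}$$
Then $\mathcal E^*[\mathsf P_k]\to0$ if $\vartheta>\vartheta_\star$, and $\mathcal E^*[\mathsf P_k]\to\mathcal E_0$ if $\vartheta<\vartheta_\star$. The second conclusion also holds for polynomials of total degree $L^{o(1)}$ that have degree at most $k$ in each token.

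In the first phase, the largest informative token decides the outcome. In the other two, many tokens contribute, and the degree limits performance in the second but not in the third. The last sentence of the theorem shows that high-order interactions between different tokens do not move the boundary.

The Ingster–Donoho–Jin boundary for unrestricted classifiers is $\sqrt2-\sqrt{2\rho}$ for $\rho\le\frac14$ and $\sqrt{1-2\rho}$ for $\rho\ge\frac14$.

**Corollary 1 (Critical degree).** The threshold $\vartheta_\star$ equals the Ingster–Donoho–Jin boundary if and only if $\kappa\ge\min(\frac12,1-2\rho)$.

Both results are proved in Appendix C.

### 2.3 The effect of one token

All our lower bounds rest on the following estimate. Throughout, $C$ and $c_*$ denote positive absolute constants that may change from line to line.

**Proposition 1 (Overwriting one coordinate).** Let $p$ be a polynomial on $\mathbb R^N$ of total degree at most $K$ and degree at most $k$ in each variable, where $1\le k\le K$. Let $g\sim\mathcal N(0,I_N)$, let $J$ be independent and uniform on $[N]$, and let $g^t$ be $g$ with its $J$-th coordinate replaced by $t$. For all $t\in\mathbb R$ and $\varepsilon\in(0,\frac12]$,
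$$\mathbb P\big(\operatorname{sign}p(g^t)\ne\operatorname{sign}p(g)\big)\le\varepsilon+CK^6\log(1/\varepsilon)\,\frac{e^{U_k(t)}}{\sqrt N}.$$

The idea of the proof, given in Appendix B, is as follows. Pure noise already contains about $Ne^{-s^2/2}$ coordinates near a level $s$. A sensitivity bound on those coordinates shows that moving one coordinate to $s$ changes $p$ by a relative amount of only about $e^{s^2/4}/\sqrt N$. That relative change is a polynomial of degree $k$ in $s$. Its values on $[-2\sqrt k,2\sqrt k]$ therefore control it at levels that the noise never reaches.

## 3 Optimal test errors of nonadaptive architectures

### 3.1 Fixed feature maps

We now let $d\to\infty$ at fixed $L$, as in the high-dimensional analysis of [2]. The quantity $\mathcal E^*[\mathsf P_k]$ does not depend on $d$ (see Appendix A).

**Theorem 3 (Features and degree).** Fix $L,R,\theta,\pi$ and an integer $k\ge1$. If $D/d^k\to\infty$ and $D/d^{k+1}\to0$, then
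$$\lim_{d\to\infty}\mathcal E^*[\mathsf F_D]=\mathcal E^*[\mathsf P_k].$$

The proof is in Appendix D. Since $\mathcal E^*[\mathsf F_D]$ is nonincreasing in $D$, Theorems 1 and 3 give the following.

**Corollary 2 (Number of features needed to match attention).** Fix $R$ and $r>1$, and let $\theta=\sqrt{2r\log L}$. Let $\kappa_r\in(0,\frac12)$ solve $U_{\kappa_r}(\sqrt{2r})=\frac12$, and take $D=\lfloor d^{\kappa\log L}\rfloor$. As $d\to\infty$ and then $L\to\infty$, the error $\mathcal E^*[\mathsf F_D]$ tends to $0$ if $\kappa>\kappa_r$ and to $\mathcal E_0$ if $\kappa<\kappa_r$. Moreover, $\kappa_r\uparrow\frac12$ as $r\downarrow1$.

For every $r>1$, attention solves this task with $2d+1$ parameters. A fixed equivariant map with $d^{k+1/2}$ features instead needs $\theta$ of order $L^{1/(2k)}$ when $k$ is fixed.

### 3.2 Linear bottlenecks

**Theorem 4 (Width and degree).** Fix $R$, and let $m\to\infty$ with $m=o(L)$. Under Assumption 1, suppose that
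$$\frac{\theta^2}{(L/m)\,\tau(m,k)^2}\longrightarrow c\in[0,\infty],$$
where $c\in\{0,\infty\}$ if $k$ is fixed. Then
$$\lim_{L\to\infty}\mathcal E^*[\mathsf P_{m,k}]=\min\big\{1-\pi,\ \pi(1-c)_+^R\big\}.$$

The proof is in Appendix E. With an unrestricted readout, the threshold for vanishing error is $\sqrt{2(L/m)\log m}$, which interpolates between the two scalings of [2]. No width $m=o(L)$ is of any use at $\theta=O(\sqrt{\log L})$.

Below the threshold, the error varies continuously with $c$. An asymptotically optimal classifier discards a fraction $1-c$ of the positions and pools the rest in $m$ groups. No other choice of measurements does better in the limit.

## Conclusion

The lower bound for linear classifiers in [2] extends to much larger families, and we have located where each extension ends. Matching the threshold of attention takes degree $\frac12\log L$, or $d^{(1/2+o(1))\log L}$ equivariant features, or a first layer of width proportional to $L$. These results concern representation and make no claim about training. We do not know whether Theorem 3 holds without equivariance, for feature maps chosen before a uniformly random $\xi$ is drawn.

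## A Auxiliary results

In the appendices we identify a classifier with the indicator $f=\mathbf 1\{p>0\}$. If $\alpha_\pm=\mathbb E[f\mid y=\pm1]$, its error is
$$(1-\pi)\alpha_-+\pi(1-\alpha_+)\ \ge\ \mathcal E_0-|\alpha_+-\alpha_-|.\tag{1}$$

**Reduction to one dimension —** The matrix $X(I-\xi\xi^\top)$ is independent of $(X\xi,y)$. Fixing it at any value turns a classifier in $\mathsf P_k$ or $\mathsf P_{m,k}$ into a classifier of the same type in the variable $x=X\xi$, and it increases no degree. For these classes we may therefore take $d=1$ and observe $x=g+\mathbf 1_{\{y=1\}}\theta v$, with $g\sim\mathcal N(0,I_L)$.

**Properties of $U_k$ —** For $t\ge0$,
$$U_k'(t)=\tfrac12\Big(t-\sqrt{(t^2-4k)_+}\Big),$$
which equals $\sqrt k/z$ on the outer branch. Hence $U_k(t)$ is jointly continuous, increasing in $|t|$ and nondecreasing in $k$. It is at most $t^2/4$, with equality exactly when $|t|\le2\sqrt k$, and $U_k(t)-t^2/4$ is concave. Since $tU_k'(t)\ge k/2$ for $t\ge\sqrt k$, we have
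$$U_k(t_2)-U_k(t_1)\ge\tfrac k2\log(t_2/t_1)\qquad(\sqrt k\le t_1\le t_2).\tag{2}$$
We also use the scaling relation $U_{\lambda k}(\sqrt\lambda\,t)=\lambda U_k(t)$.

**Anticoncentration —** The Carbery–Wright inequality [3] states that a nonzero polynomial of degree at most $K$ in standard Gaussian variables satisfies
$$\mathbb P(|p|\le\eta\|p\|_2)\le CK\eta^{1/K}\qquad(\eta>0).\tag{3}$$

**Lemma 1 (Average sensitivity [21]).** Let $f=\mathbf 1\{p>0\}$ on $\{\pm1\}^n$, with $\deg p\le K$. For uniform $x$, let $x^{\oplus j}$ be $x$ with coordinate $j$ flipped. Then
$$\operatorname{AS}(f):=\sum_j\mathbb P\big(f(x)\ne f(x^{\oplus j})\big)\le8K\sqrt n.$$

Because [21] is a recent preprint, we write out a proof. It follows our recollection of the operator argument used there, and we claim no credit for it.

*Proof.* After subtracting a small constant, we may assume that $p$ never vanishes. In $\mathbb R^{\{\pm1\}^n}$, let $V_i=\{\sqrt{|p|}\,q:\deg q\le i\}$. Let $\Pi_i$ be the orthogonal projection onto $V_i\ominus V_{i-1}$, which has rank $\binom ni$. Put $M=\sum_i(i-\frac n2)\Pi_i$ and $\|B\|_*^2=2^{-n}\sum_{x,y}B_{xy}^2$, so that $\|M\|_*^2=n/4$.

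Multiplication by $x_j$, denoted $S_j$, is symmetric and maps $V_i$ into $V_{i+1}$. Thus $\Pi_iS_j\Pi_l=0$ for $|i-l|>1$. With the unitary $\Omega=\sum_l\mathrm i^l\Pi_l$, this gives
$$2\mathrm i\,[M,S_j]=\Omega S_j\Omega^{-1}-\Omega^{-1}S_j\Omega,$$
so $[M,S_j]$ has operator norm at most $1$. Taking the norm of row $x$ gives
$$\sum_{y:\,y_j\ne x_j}M_{xy}^2\le\tfrac14.\tag{4}$$
Let $W_r$ be the part of $\|M\|_*^2$ coming from pairs at Hamming distance $r$. By (4), $\sum_rrW_r\le n/4=\sum_rW_r$. Hence $\sum_{r\ge2}W_r\le W_0$, and $W_1\ge n/4-2W_0$.

Let $H$ be multiplication by $h(x)=x_1\cdots x_n\operatorname{sign}p(x)$. Parity is orthogonal to polynomials of degree below $n$, so $\Pi_iH\Pi_l=0$ when $i+l+K<n$. The numbers $\|\Pi_iH\Pi_l\|_*^2$ form a probability law on pairs $(i,l)$, with both marginals $\operatorname{Bin}(n,\frac12)$. The centered variables $A=i-\frac n2$ and $A'=l-\frac n2$ satisfy
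$$A+A'\ge-K,\qquad\|HM+MH\|_*^2=\mathbb E(A+A')^2.$$
For $\psi(u)=u|u|$ and $u+u'\ge0$, one has $(u+u')^2\le2\psi(u)+2\psi(u')$. Apply this to $A+\frac K2$ and $A'+\frac K2$, and use the symmetry of $A$:
$$\mathbb E(A+A')^2+K^2\le2\,\mathbb E\big[\psi(A+\tfrac K2)-\psi(A-\tfrac K2)\big]\le4K\,\mathbb E|A|+K^2.$$
Thus $\|HM+MH\|_*^2\le2K\sqrt n$.

Let $W_1'$ be the part of $W_1$ coming from edges on which $f$ changes. On these edges and on the diagonal, $h(x)=h(y)$, so $4(W_0+W_1')\le2K\sqrt n$. By (4), $W_1\le W_1'+(n-\operatorname{AS}(f))/4$. Therefore $\operatorname{AS}(f)\le4(2W_0+W_1')\le4K\sqrt n$. ∎

The next two lemmas are classical in nature; see [19] for the first. Together they show that Hermite polynomials are nearly extremal.

**Lemma 2 (Weighted extrapolation).** If $\deg u\le k$ and $|u(s)|\le e^{s^2/4}$ for $|s|\le2\sqrt k$, then $|u(t)|\le e^{U_k(t)}$ for all real $t$.

*Proof.* The function
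$$z\mapsto u\big(\sqrt k(z+z^{-1})\big)\,z^{-k}\exp\big(-\tfrac k2(1+z^{-2})\big)$$
is holomorphic on $|z|\ge1$, including at infinity. At $z=e^{\mathrm i\omega}$, the argument $s=2\sqrt k\cos\omega$ satisfies $s^2/4=\frac k2(1+\cos2\omega)$. The modulus is thus at most $1$ on the unit circle, and the maximum principle finishes the proof. ∎

Let $h_j=\mathrm{He}_j/\sqrt{j!}$ be the orthonormal Hermite polynomials. They satisfy $|h_j(s)|\le e^{s^2/4}$ for all real $s$ [12].

**Lemma 3 (Hermite growth).** For $j\ge1$ and $t\ge2\sqrt j$, we have $h_j(t)\ge(ej)^{-1/2}e^{U_j(t)}$.

*Proof.* For $0\le u\le j$, let $q(u)=\frac12(t+\sqrt{t^2-4u})$. This function decreases and satisfies $q=t-u/q$. By induction, the recurrence $\mathrm{He}_{i+1}=t\,\mathrm{He}_i-i\,\mathrm{He}_{i-1}$ gives $\mathrm{He}_{i+1}(t)/\mathrm{He}_i(t)\ge q(i)$ for $0\le i<j$. Hence
$$\log\mathrm{He}_j(t)\ge\int_0^j\log q(u)\,du=j\log q(j)+\tfrac12(t-q(j))^2.$$
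For $t=\sqrt j(z+z^{-1})$, we have $q(j)=\sqrt j\,z$ and $t-q(j)=\sqrt j/z$. It remains to use $j!\le e\,j^{j+1}e^{-j}$. ∎

## B Proof of Proposition 1

Assume $p\not\equiv0$. Let $\gamma$ be the standard Gaussian measure on $\mathbb R$.

**Step 1: replacing a coordinate by a rare value.** Let $\nu$ be a probability measure with $w\nu\le\gamma$ for some $w\in(0,1)$, and let $T\sim\nu$ be independent of $(g,J)$. We claim that every $f=\mathbf 1\{q>0\}$ with $\deg q\le K$ satisfies
$$\mathbb P(f(g^T)\ne f(g))\le\frac{8K}{\sqrt{wN}}.\tag{5}$$

Write $\gamma=w\frac{\gamma+\nu}2+(1-w)\nu'$, where $\nu'$ is a probability measure. Generate a standard Gaussian vector as follows. Declare each coordinate active independently with probability $w$, and draw inactive coordinates from $\nu'$. For an active coordinate, draw one candidate from $\gamma$ and one from $\nu$, and choose between them with a fair bit.

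Condition on everything except the bits. Then $f$ is a threshold function of degree at most $K$ in $n\sim\operatorname{Bin}(N,w)$ bits. By Lemma 1, its expected average sensitivity is at most $8K\,\mathbb E\sqrt n\le8K\sqrt{wN}$.

On the other hand, given that coordinate $j$ is active, the other coordinates remain independent standard Gaussians. The expected average sensitivity therefore equals $wN\,\mathbb P(f(g^T)\ne f(g))$. This proves (5).

**Step 2: from signs to relative changes.** By (3) and Markov's inequality, there are $0<a_-<a_+$ such that the event $\mathcal G=\{a_-\le|p(g)|\le a_+\}$ satisfies
$$\mathbb P(\mathcal G^c)\le\varepsilon,\qquad\log(a_+/a_-)\le CK\log(K/\varepsilon).$$
On $\mathcal G$, define $u(s)=p(g^s)/p(g)-1$. This is a polynomial in $s$ of degree at most $k$.

Fix $\delta\in(0,1]$, and consider the levels $\pm\frac12a_-(1+\delta/4)^i$, $i\ge0$, of absolute value at most $2a_+$. There are at most $CK\log(K/\varepsilon)/\delta$ of them. If $\mathcal G$ holds and $|u(T)|\ge\delta/2$, one of these levels lies strictly between $p(g)$ and $p(g^T)$. Applying (5) to $p$ minus each level gives
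$$\mathbb P\big(\mathcal G,\ |u(T)|\ge\delta/2\big)\le\frac{CK^2\log(K/\varepsilon)}{\delta\sqrt{wN}}.\tag{6}$$

**Step 3: uniform control on short intervals.** Split $[-2\sqrt k,2\sqrt k]$ into $8k$ closed intervals of length $1/(2\sqrt k)$. For such an interval $I$, let $s_I=\min_{s\in I}|s|$. The function $s^2$ varies by at most $2$ on $I$. The uniform law $\nu$ on $I$ therefore satisfies $w\nu\le\gamma$ with $w=c_*k^{-1/2}e^{-s_I^2/2}$.

Markov's inequality for polynomials gives $\sup_I|u'|\le2k^2|I|^{-1}\sup_I|u|$. Hence $|u|\ge\frac12\sup_I|u|$ on at least a fraction $1/(4k^2)$ of $I$. Combining this with (6) gives
$$\mathbb P\Big(\mathcal G,\ \sup_I|u|\ge\delta\Big)\le\frac{Ck^{9/4}K^2\log(K/\varepsilon)\,e^{s_I^2/4}}{\delta\sqrt N}.\tag{7}$$

**Step 4: extrapolation.** On $\mathcal G$, a change of sign requires $|u(t)|\ge1$. If $|t|\le2\sqrt k$, apply (7) with $\delta=1$ to an interval containing $t$.

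If $|t|>2\sqrt k$, apply (7) to every interval with $\delta_I=e^{s_I^2/4-U_k(t)}$. This is at most $1$, because $U_k(t)\ge k$. Outside a subset of $\mathcal G$ of probability at most
$$Ck^{13/4}K^2\log(K/\varepsilon)\,e^{U_k(t)}/\sqrt N,$$
we then have $|u(s)|<e^{s^2/4-U_k(t)}$ on all of $[-2\sqrt k,2\sqrt k]$. By compactness and Lemma 2, $|u(t)|<1$.

Finally, $k^{13/4}K^2\log(K/\varepsilon)\le CK^6\log(1/\varepsilon)$. ∎

## C Proofs of Theorems 1 and 2 and Corollary 1

### C.1 Two lemmas on a single spike

Define
$$\operatorname{Adv}(N,k,s)=\sup_f\big|\mathbb Ef(g+se_J)-\mathbb Ef(g)\big|,$$
where $f$ ranges over $\mathsf P_k$ on $\mathbb R^N$. Note that $g+se_J$ has the law of $g^T$, for an independent $T\sim\mathcal N(s,1)$.

**Lemma 4.** Let $m\to\infty$, let $k$ be in either regime of Assumption 1, and let $0\le s\prec\tau(m,k)$. For each $c_0>0$,
$$\sup_{N\ge c_0m}\operatorname{Adv}(N,k,s)\to0.$$

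*Proof.* Write $\tau=\tau(m,k)$, so that $\tau\ge\sqrt{2\log m}\to\infty$. If $k\to\infty$, choose a constant $\lambda\in[\frac12,1)$ larger than $\limsup s/\tau$. If $k$ is fixed, take $\lambda=s/\tau+\tau^{-1/2}\to0$. In both regimes, $\mathbb P(|T|>\lambda\tau)\to0$. By passing to subsequences, we may treat two cases separately.

Suppose $k<\frac12\log m$. Then $\lambda\tau\ge\sqrt k$ eventually, and (2) gives $e^{U_k(\lambda\tau)}\le\lambda^{k/2}\sqrt m$. By Proposition 1,
$$\operatorname{Adv}(N,k,s)\le o(1)+\varepsilon+Ck^6\log(1/\varepsilon)\,\lambda^{k/2}/\sqrt{c_0}=\varepsilon+o(1).$$
Since $\varepsilon$ is arbitrary, the claim follows.

Suppose $k\ge\frac12\log m$, so that $\tau=\sqrt{2\log m}$. The likelihood ratio is $\ell=N^{-1}\sum_ie^{sg_i-s^2/2}$. Deleting the terms with $|g_i|>\lambda\tau$ changes it by $\mathbb P(|T|>\lambda\tau)=o(1)$ in $L^1$. Since $2sx-s^2-x^2/2=x^2/2-(x-s)^2$, the remaining sum has variance at most
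$$e^{\lambda^2\tau^2/2}/N=m^{\lambda^2}/N\to0.$$
Hence $\mathbb E|\ell-1|\to0$, which bounds the advantage of every Borel classifier. ∎

**Lemma 5.** Fix $R$. Let $N\to\infty$, let $k$ be in either regime of Assumption 1, and let $s\succ\tau(N,k)$. There is a classifier in $\mathsf P_k$ that, with probability tending to one, rejects $g$ and accepts $g+\mu$. This holds uniformly over vectors $\mu$ with between $1$ and $R$ nonzero entries, each at least $s$.

*Proof.* Write $\tau=\tau(N,k)$, and put $j=\min(k,\lfloor\tau^2/4\rfloor)$ and $\lambda=\sqrt{s/\tau}$. Then $\tau\ge2\sqrt j$ and $U_j(\tau)\ge\frac12\log N-1$.

With probability tending to one, every shifted coordinate exceeds $\lambda\tau$. By Lemma 3 and (2), each then contributes at least $B\sqrt N$ to $\sum_ih_j(x_i)$, where
$$B=e^{-1}(ej)^{-1/2}\lambda^{j/2}\to\infty.$$
The unshifted coordinates contribute a centered sum of variance at most $N$. Threshold the statistic at $B\sqrt N/2$ and apply Chebyshev's inequality. ∎

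### C.2 Proof of Theorem 1

Lemma 5 gives the first case. For the second, replace the random support by $R$ independent uniform positions, at a cost of at most $R^2/L$ in total variation. The class $\mathsf P_k$ is invariant under translations. Adding the spikes one at a time therefore gives
$$|\alpha_+-\alpha_-|\le R^2/L+R\operatorname{Adv}(L,k,\theta).$$
Lemma 4 and (1) complete the proof. ∎

### C.3 Proof of Theorem 2

Define
$$\Gamma(\vartheta)=\max_{0\le y\le\sqrt{2\rho}}\phi_\vartheta(y),\qquad\phi_\vartheta(y)=\rho-\frac{y^2}2+U_\kappa(\vartheta+y).$$
The function $\Gamma$ is continuous, strictly increasing and unbounded, and $\Gamma(0)=\rho<\frac12$. We first show that the transition occurs at $\Gamma=\frac12$, and then solve this equation. By the scaling relation, $U_k(x\sqrt{\log L})/\log L\to U_\kappa(x)$ locally uniformly in $x$.

**Necessary condition.** Suppose $\Gamma(\vartheta)<\frac12$. Consider a polynomial of total degree $L^{o(1)}$ and degree at most $k$ in each variable.

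Add the spikes one at a time, conditioning at each step on the positions and values of the earlier informative tokens. The next position is uniform among $N\ge L/2$ standard Gaussian coordinates. Proposition 1 with $\varepsilon=1/L$ gives
$$|\alpha_+-\alpha_-|\le\frac RL+L^{o(1)}R\;\mathbb E\min\Big\{1,\frac{e^{U_k(\theta+|g_1|)}}{\sqrt L}\Big\}.$$
By continuity, there are $y_0>\sqrt{2\rho}$ and $\eta>0$ such that $\phi_\vartheta\le\frac12-\eta$ on $[0,y_0]$. Split the expectation at $|g_1|=y_0\sqrt{\log L}$. The two resulting terms are at most $L^{-\eta+o(1)}$ and $L^{\rho-y_0^2/2+o(1)}$. Both vanish, and (1) applies.

**Sufficient condition.** Suppose $\Gamma(\vartheta)>\frac12$. Choose $y$, $x$ and $\eta>0$ such that
$$0<x<\vartheta+y,\qquad\rho-\frac{y^2}2+U_\kappa(x)>\frac12+2\eta.$$
Here $0\le y<\sqrt{2\rho}$ if $\rho>0$, and $y=0$ if $\rho=0$. Put $t=x\sqrt{\log L}$. With probability tending to one, at least $L^{\rho-y^2/2-o(1)}$ informative tokens exceed $t$. For $\rho>0$ this follows from binomial concentration. For $\rho=0$ it holds because a given informative token exceeds $t$ with probability tending to one.

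Let $j=\min(\lfloor k/2\rfloor,\lfloor t^2/8\rfloor)$ and $H(s)=h_j(s/\sqrt2)^2$. Then $\deg H\le k$ and $0\le H(s)\le e^{s^2/4}$. For $s\ge t$, Lemma 3 gives
$$H(s)\ge(ej)^{-1}e^{U_{2j}(t)}=L^{U_\kappa(x)-o(1)}.$$
The informative tokens therefore contribute at least $L^{1/2+2\eta}$ to $\sum_iH(x_i)$, with probability tending to one.

Set $\bar H(s)=H(s)\mathbf 1\{|s|\le2\sqrt{\log L}\}$. With probability tending to one, $H=\bar H$ on all noise tokens. Moreover,
$$\mu:=\mathbb E\bar H(g_1)\le\sqrt2,\qquad\mathbb E\bar H(g_1)^2\le C\sqrt{\log L}.$$
Under either label, the noise tokens thus contribute $L\mu+O(R)+O_{\mathbb P}(\sqrt{L\log L})$. Thresholding $\sum_iH(x_i)$ at $L\mu+L^{1/2+\eta}$ gives vanishing error.

**Solving $\Gamma=\frac12$.** The function $\phi_\vartheta$ is strictly concave, with $\phi_\vartheta'(0)>0$ for $\vartheta>0$. Let $\vartheta_0=x_\kappa-\sqrt{2\rho}>0$. At the endpoint $y=\sqrt{2\rho}$, the function $\phi_{\vartheta_0}$ has value $\frac12$ and derivative $y_\kappa-\sqrt{2\rho}$. If this derivative is nonnegative, the root of $\Gamma=\frac12$ is $\vartheta_0$.

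Otherwise the root is smaller than $\vartheta_0$. At the root, the endpoint value is then below $\frac12$, so the maximizer is interior and solves $y=U_\kappa'(\vartheta+y)$. There are two cases:

- If $\vartheta^2\le\kappa$, then $y=\vartheta$ and $\Gamma=\rho+\vartheta^2/2$.
- If $\vartheta^2\ge\kappa$, then $y=\kappa/\vartheta$ and $\Gamma=\rho+\frac\kappa2\log(e\vartheta^2/\kappa)$.

Setting these values equal to $\frac12$ gives the last two expressions for $\vartheta_\star$. ∎

### C.4 Proof of Corollary 1

With $U_\infty$ in place of $U_\kappa$, the equation $\Gamma=\frac12$ gives the Ingster–Donoho–Jin boundary. At that boundary, the unique maximizer satisfies $(\vartheta+y)^2/4=\min(\frac12,1-2\rho)$. Since $U_\kappa\le U_\infty$, the two boundaries agree exactly when the two functions agree at this point. That happens exactly when $(\vartheta+y)^2/4\le\kappa$. ∎

## D Proof of Theorem 3

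The monomials of degree at most $k$ form an equivariant map with $\binom{Ld+k}k=O(d^k)$ features. Padding with zeros gives $\mathcal E^*[\mathsf F_D]\le\mathcal E^*[\mathsf P_k]$ for large $d$. We now prove the reverse inequality up to $o(1)$.

**Step 1: small representations have low degree.** Put $n=\lfloor d/2\rfloor$. Let $\lambda\in\mathbb Z^n$ be the highest weight of an irreducible component of the complexification of $\varrho$, and write $|\lambda|=\sum_i|\lambda_i|$.

Suppose $|\lambda|\ge k+1$. Choose $j\in\{k+1,k+2\}$ with the parity of $|\lambda|$, so that $j\le|\lambda|$. Let $\mu=(1,\dots,1,0,\dots,0)$, with $j$ ones. For $n\ge j+2$, the difference $\lambda-\mu$ is a nonnegative integer combination of simple roots. Indeed, its first $n-1$ partial sums are nonnegative, and $\sum_{i<n}\lambda_i\pm\lambda_n-j$ is even and nonnegative for both signs.

Every dominant weight below $\lambda$ in this order is a weight of the component [11, §21.3]. The Weyl orbit of $\mu$ has $2^j\binom nj$ elements, which exceeds $D=o(d^{k+1})$ for large $d$. This is a contradiction.

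Hence every component has $|\lambda|\le k$. For large $d$, such a component embeds in $(\mathbb C^d)^{\otimes|\lambda|}$ [7, §19.5]. The entries of $\varrho(Q)$ are therefore polynomials of degree at most $k$ in $Q$.

**Step 2: conditioning on the Gram matrix.** Let $X$ be pure noise, and put $G=XX^\top/d$ and $Y=G^{-1/2}X$. Then $Y$ is independent of $G$ and uniform on $\mathcal S=\{Y:YY^\top=dI_L\}$.

Let $E=\sqrt d\,[I_L\ \ 0]$, and write $Q=[Q_1\ Q_2]$, where $Q_1$ has $L$ columns. At $Y=EQ^\top=\sqrt d\,Q_1^\top$, the score of the classifier is
$$\langle w,\Psi(G^{1/2}Y)\rangle+b=\langle w,\varrho(Q)\Psi(G^{1/2}E)\rangle+b.$$
For fixed $G$, this is a polynomial of degree at most $k$ in $Q$, whose value on $SO(d)$ depends only on $Q_1$.

Average this polynomial over $Q_2\mapsto Q_2O$, with $O\in SO(d-L)$. By the first fundamental theorem of invariant theory [26], invariants of degree below $d-L$ are generated by inner products. The average is thus a polynomial in $Q_1$ and $Q_2Q_2^\top=I-Q_1Q_1^\top$, with the same bound on its degree. For fixed $G$, the score is therefore a polynomial of degree at most $k$ in $Y\in\mathcal S$.

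**Step 3: returning to Gaussian inputs.** We show that every polynomial of degree at most $k$ on $\mathcal S$ has an extension $p$ of degree at most $k$ with
$$\mathbb E\big(p(X)-p(Y)\big)^2\le\varepsilon_d^2\,\mathbb Ep(X)^2,\tag{8}$$
where $\varepsilon_d\to0$ depends only on $d$, $L$ and $k$.

Denoting the rows of $X$ by $x_i$, write
$$p(X)=\sum_{j\le k}\ \sum_{\mathbf i\in[L]^j}\langle T_{\mathbf i},\,x_{i_1}\otimes\cdots\otimes x_{i_j}\rangle.$$
Each tensor is the sum of a traceless tensor and of tensors containing the identity in two slots. On $\mathcal S$, the latter give terms of lower degree, because $\langle x_a,x_b\rangle=d\,\mathbf 1_{\{a=b\}}$ there. Working down from $j=k$, we can make every $T_{\mathbf i}$ traceless. We also symmetrize under simultaneous permutations of $\mathbf i$ and of the slots.

Let $V,V'\in\{X,Y\}$, with rows $v_i$ and $v_i'$. The tensor
$$\mathcal M=\mathbb E\big[v_{i_1}\otimes\cdots\otimes v_{i_j}\otimes v'_{i'_1}\otimes\cdots\otimes v'_{i'_l}\big]$$
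is invariant under $O(d)$. It vanishes if $j+l$ is odd. If $j+l=2q$, then by [26] it equals $\sum_\sigma c_\sigma I_\sigma$, where $I_\sigma$ is the product of identity tensors along a pairing $\sigma$ of the slots.

We have $d^{-q}\langle I_\sigma,I_{\sigma'}\rangle\to\mathbf 1_{\{\sigma=\sigma'\}}$. Also, $d^{-q}\langle\mathcal M,I_\sigma\rangle$ is the expectation of a product of entries of $I_L$, $G$ and $G^{1/2}$, and $G\to I_L$ in all moments. Hence $c_\sigma\to1$ if $\sigma$ pairs only equal token indices, and $c_\sigma\to0$ otherwise.

By tracelessness, $\langle I_\sigma,T_{\mathbf i}\otimes T_{\mathbf i'}\rangle=0$ unless $\sigma$ matches the first $j$ slots bijectively with the last $l$. In that case, its absolute value is at most $\|T_{\mathbf i}\|\,\|T_{\mathbf i'}\|$. The number of terms does not depend on $d$. Therefore, uniformly in the tensors,
$$\mathbb E\,p(V)p(V')=(1+o(1))\sum_{j\le k}j!\sum_{\mathbf i\in[L]^j}\|T_{\mathbf i}\|^2.$$
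Expanding the square proves (8).

Let $f=\mathbf 1\{p>0\}$. By (3), (8) and Markov's inequality,
$$\mathbb P(f(X)\ne f(Y))\le Ck\,\varepsilon_d^{1/(2k)}+\varepsilon_d.\tag{9}$$

**Step 4: comparing errors.** Let $\ell(x)=\mathbb E_v\,e^{\theta\langle v,x\rangle-\theta^2R/2}$. With expectations taken under pure noise, a classifier $F$ has error
$$\mathbb E\big[(1-\pi)F+\pi\,\ell(X\xi)(1-F)\big].$$
The variables $\ell(X\xi)$ and $\ell(Y\xi)$ are bounded in $L^2$. For the second, this holds because the even moments of $\langle v,Y\xi\rangle$ are at most those of $\mathcal N(0,R)$. Their difference tends to zero in probability, and hence in $L^1$.

We may thus replace $\ell(X\xi)$ by $\ell(Y\xi)$ at a cost of $o(1)$, and then condition on $G$. By Step 2, every classifier in $\mathsf F_D$ has error at least
$$\inf_f\ \mathbb E\big[(1-\pi)f(Y)+\pi\,\ell(Y\xi)(1-f(Y))\big]-o(1),$$
where $f$ ranges over the threshold functions of Step 3. By (9) and Cauchy–Schwarz, replacing $Y$ by $X$ changes this expectation by $o(1)$, uniformly in $f$. The resulting expression is the error of a classifier in $\mathsf P_k$. ∎

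## E Proof of Theorem 4

**Sufficient condition.** The constant classifiers have errors $1-\pi$ and $\pi$, which covers $c=0$. For $c>0$, fix $0<c'<\min(c,1)$. Take $m$ disjoint groups of $n=\lfloor c'L/m\rfloor$ positions, and measure the sum over each group divided by $\sqrt n$.

These measurements have independent standard Gaussian noise. A group containing an informative token is shifted by at least $\theta/\sqrt n\succ\tau(m,k)$. A positive sample misses all groups with probability $(1-c')^R+o(1)$. Lemma 5 therefore gives error at most $\pi(1-c')^R+o(1)$. Let $c'\uparrow\min(c,1)$.

**Necessary condition.** We may assume $c<1$. Fix $c'\in(c,1)$, and fix $\eta\in(0,1)$ such that $(1+\eta)^2c<c'$.

Let $f\in\mathsf P_{m,k}$, and let $P$ be the orthogonal projection onto the row space of its measurement matrix. Then $f(x)=f(Px)$ and $\operatorname{tr}P\le m$. Put
$$\delta=\frac m{c'L},\qquad\mathcal L=\{j:P_{jj}\le\delta\},\qquad s=(1+\eta)\theta\sqrt\delta.$$
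We have $|\mathcal L|\ge(1-c')L$ and $s\prec\tau(m,k)$.

We use [17, Corollary 1.5]. It states that vectors $u_j$ with $\sum_ju_ju_j^\top=I$ and $\|u_j\|^2\le\delta$ can be partitioned, for any integer $n\ge1$, into $n$ blocks $B$ with
$$\Big\|\sum_{j\in B}u_ju_j^\top\Big\|\le\big(n^{-1/2}+\sqrt\delta\big)^2.$$
The same holds when $\sum_ju_ju_j^\top\preceq I$, since one can add short vectors to reach the identity. Apply this to $u_j=Pe_j$, $j\in\mathcal L$, with $n=\lceil1/(\eta^2\delta)\rceil\le2L/(\eta^2m)$. For each block $B$, the matrix $W$ with columns $(\theta/s)Pe_j$, $j\in B$, then satisfies $\|W\|\le1$.

Let $g'\sim\mathcal N(0,I_B)$ and $\zeta\sim\mathcal N(0,I_L-WW^\top)$ be independent. For $j\in B$,
$$Wg'+\zeta\sim\mathcal N(0,I_L),\qquad W(g'+se_j)+\zeta\sim\mathcal N(\theta Pe_j,I_L).$$
For fixed $\zeta$ and $x_0$, the map $x'\mapsto f(Wx'+\zeta+x_0)$ belongs to $\mathsf P_k$. Moreover, $f$ does not distinguish a shift by $\theta e_j$ from a shift by $\theta Pe_j$. Hence, for every $x_0\in\mathbb R^L$,
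$$\Big|\frac1{|B|}\sum_{j\in B}\mathbb Ef(g+x_0+\theta e_j)-\mathbb Ef(g+x_0)\Big|\le\operatorname{Adv}(|B|,k,s).$$

Blocks with fewer than $c_0m$ elements cover at most $2c_0L/\eta^2$ positions. Apply Lemma 4 to the other blocks, and then let $c_0\downarrow0$. It follows that a spike at a uniform position of $\mathcal L$ changes the acceptance probability by $o(1)$, uniformly in $f$ and $x_0$.

As in Appendix C.2, replace the support by $R$ independent uniform positions. They all lie in $\mathcal L$ with probability at least $(1-c')^R$. Given this event, adding the spikes one at a time shows that the acceptance probability is $\alpha_-+o(1)$. The error of $f$ is therefore at least
$$(1-\pi)\alpha_-+\pi(1-c')^R(1-\alpha_-)-o(1)\ \ge\ \min\big\{1-\pi,\ \pi(1-c')^R\big\}-o(1).$$
Letting $c'\downarrow c$ completes the proof. ∎
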